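# The Price of Symmetry in Low-Rank Matrix Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be a symmetric matrix over a field $\mathbb F$ that is $\epsilon$-close, in normalized Hamming distance, to a matrix of rank $d$. How close must $M$ be to a *symmetric* matrix of rank at most $d$? We show that the worst-case answer is $\Theta(d\epsilon)$, for every field, all large $d$ and all $\epsilon\le 1/(2d)$.

Our main result is the lower bound. We construct a symmetric $2d\times 2d$ matrix whose rank can be brought down to $d$ by changing only $d$ entries. If symmetry must be kept, then $\Omega(d^2)$ changes are needed even to reach rank $(2-\gamma)d$, for any fixed $\gamma\in(0,1]$.

The matching upper bound is attained by a local algorithm that makes at most $2d$ queries per output entry. It also reconstructs non-symmetric matrices, and so improves the $O(\sqrt{d\epsilon})$ error of David, Goldenberg and Krauthgamer to $O(d\epsilon)$.

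From output rank $2d$ onward, the answer depends on the field. In characteristic other than 2, symmetry trivially costs at most a factor of 2. In characteristic 2, we give explicit graphs on which it costs a factor $\Omega(\log d/\log\log d)$ at output rank $Cd$, for every constant $C$.

**Key words:** Local reconstruction, low-rank approximation, symmetric matrices, matrix rigidity, lower bounds.

## 1 Introduction

Consider a symmetric matrix, for instance the adjacency matrix of a graph, that can be written as

$$M=L+S,$$

with $L$ of low rank and $S$ sparse. The two summands need not be symmetric. Yet if a low-rank matrix is to stand in for an undirected graph, it should be symmetric. In the Frobenius norm this requirement costs nothing, since truncating the spectral decomposition is optimal. We determine its cost under Hamming distance.

The question arises from the work of David, Goldenberg and Krauthgamer [DGK16], which is set in the local reconstruction framework of [SS10]. Given a matrix that is $\epsilon$-close to rank $d$, their algorithm gives access to a rank-$d$ matrix at distance $O(\sqrt{d\epsilon})$, using $2d$ queries per entry. For an application to graphs, they remark that the output can be made symmetric. They also suggest that the square root might be removable, and that the factor $d$ might be forced by the small number of queries.

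We show that the square root can indeed be removed. For symmetric output, we show that the factor $d$ is necessary no matter how many queries are made.

### 1.1 Symmetric Matrix Reconstruction

Let $\Delta(A,B)$ be the fraction of entries in which $A$ and $B$ differ. The two matrices are *$\epsilon$-close* if $\Delta(A,B)\le\epsilon$, and *$\epsilon$-far* otherwise. We use the model of [DGK16], with one addition.

**Definition 1.1 (Reconstruction).** An *$\epsilon'$-reconstructor* receives $M,d,\epsilon$ and produces a matrix $M'$ of rank at most $d$. Whenever $M$ is $\epsilon$-close to a matrix of rank at most $d$, it must achieve $\Delta(M,M')\le\epsilon'$ with probability at least $2/3$. It is *symmetric* if $M'$ is symmetric whenever $M$ is. (It is told whether $M$ is symmetric.)

A *local* reconstructor has a randomized preprocessing phase, which reads $q_{\rm prep}$ entries and stores a data structure. Any entry of $M'$ is then computed deterministically from this structure and $q_{\rm query}$ entries of $M$.

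**Theorem 1.2 (Main Theorem).** *For every field $\mathbb F$ and every $d\ge10$ there is a symmetric $M\in\mathbb F^{2d\times2d}$ with the following properties.*

1. *Some matrix of rank at most $d$ differs from $M$ in only $d$ entries.*
2. *For every integer $10\le k\le d$, every symmetric matrix of rank at most $2d-k$ differs from $M$ in at least $\frac{k^2}{100\log(2d/k)}$ entries. If $\mathbb F$ is infinite, it differs in at least $k^2/4$ entries.*

The example extends to smaller noise rates and larger matrices.

**Corollary 1.3.** *For every $\gamma\in(0,1]$ there are $c,d_0>0$ such that the following holds for every field, all $d\ge d_0$, all $0<\epsilon\le1/(2d)$ and all $n\ge n_0(d,\epsilon)$. Some symmetric $n\times n$ matrix with zero diagonal is $\epsilon$-close to a matrix of rank at most $d$, but is $cd\epsilon$-far from every symmetric matrix of rank at most $(2-\gamma)d$.*

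In this range, therefore, every symmetric reconstructor has $\epsilon'=\Omega(d\epsilon)$, even if it reads the whole input. Over $\mathbb F_2$, the hard inputs are adjacency matrices of simple graphs. Both statements are proved in Section 3. In Section 4 we show that the bound is tight, already for local algorithms.

**Theorem 1.4.** *For every field and all $0<\epsilon\le 1/d$ there is a local symmetric $O(d\epsilon)$-reconstructor with $q_{\rm query}\le 2d$ and $q_{\rm prep}=O(\epsilon^{-2}\log\frac2{d\epsilon})$. It stores $O(d^2)$ indices and field elements. It uses $(6/(d\epsilon))^{3d}\,\mathrm{poly}(d/\epsilon)$ operations for preprocessing and $O(d^2)$ per query.*

Two remarks are in order. First, Theorem 1.4 applies to all matrices, including rectangular ones. Running it with $\sqrt{\epsilon/d}$ in place of $\epsilon$ gives the error $O(\sqrt{d\epsilon})$ of [DGK16] with $\tilde O(d/\epsilon)$ preprocessing queries, compared with their $\tilde O(\sqrt{d/\epsilon^3})$. Second, our lower bounds concern symmetric output only. We do not claim that the factor $d$ is necessary when the output is unconstrained.

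**Related Work.** Apart from [DGK16], the closest results concern column subset selection. Bringmann, Kolev and Woodruff [BKW17] show that every real matrix has $d$ columns whose span contains a $(d+1)$-approximate solution in Hamming distance, and that a factor $\Omega(d)$ is needed for solutions of this form. Dan et al. [DHJ+18] obtain ratio $\Theta(d)$ over $\mathbb F_2$. Those lower bounds restrict how the output is built from the input, whereas ours apply to all symmetric matrices. Those upper bounds give neither symmetry nor locality, and using them once for columns and once for rows would multiply the losses.

Approximation schemes for constant $d$, without a symmetry requirement, appear in [BBB+19, CFG+24]. We know of no earlier lower bound on the cost of symmetry under Hamming distance.

### 1.2 Reconstruction with Larger Rank

Let $M$ be symmetric and $\epsilon$-close to a matrix $L$ of rank $d$. If $\operatorname{char}\mathbb F\ne2$, then $(L+L^T)/2$ has rank at most $2d$ and is $2\epsilon$-close to $M$. So the constant 2 in Corollary 1.3 is sharp for these fields: symmetry costs a factor $\Theta(d)$ up to rank $(2-\gamma)d$, and at most 2 at rank $2d$.

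The graph application in [DGK16] is over $\mathbb F_2$, where averaging is unavailable. There the entrywise product of $L$ and $L^T$ is $2\epsilon$-close to $M$, but its rank is only bounded by $d^2$. In Section 5 we show that linear rank and constant loss cannot be achieved together.

**Theorem 1.5.** *There is an absolute constant $c>0$ such that the following holds for every field of characteristic 2 and every sufficiently large even $d=2\ell$. Let $M$ be the adjacency matrix of the graph on $[\ell]^2$ in which $(a,b)$ and $(a',b')$ are adjacent when $(a-a')(b-b')<0$. Then $M$ is $(2/d)$-close to a matrix of rank at most $d$, but every symmetric $M'$ of rank $r$ satisfies*

$$\Delta(M,M')\ \ge\ \frac{c}{r+d}\cdot\frac{\log d}{\log\log d}-\frac2d .$$

We do not know the exact cost of symmetry in characteristic 2 at ranks between $2d$ and $d^2$.

### 1.3 Technical Contribution

Theorem 1.2 asks for a matrix that is very far from rigid, yet resists symmetric changes almost as well as a random matrix. Comparing the size of our family with the number of low-rank symmetric matrices, as in Valiant's argument [Val77], cannot prove this. The family has about $d^2$ parameters, while symmetric matrices of rank $d$ already have about $3d^2/2$. We instead fix the perturbation and show that its symmetry makes two auxiliary subspaces isotropic. A large drop in rank then forces the graph of a random symmetric matrix to meet one of them in high dimension, which is very unlikely.

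The square root in [DGK16] comes from discarding noisy rows and columns and seeking a noise-free submatrix. Our analysis tolerates noise in that submatrix. We assign weights to indices and confine all relevant errors to the pairs whose product of weights is large. These pairs form an $O(d\epsilon)$ fraction, and a suitable choice of pivots keeps errors from spreading beyond them. Choosing the least noisy vectors first is an idea from [BKW17], and our pivot rule is an analogue of the maximal-volume principle [GT01]. The new ingredients are the product region and the rule for raising weights.

Theorem 1.5 reduces to showing that a sparse matrix of low rank cannot have large tournaments all along its diagonal. The proof uses spread set families, as in [ALWZ21].

## 2 Preliminaries

We write $M_{R,C}$ for the submatrix with rows $R$ and columns $C$. A dot in place of $R$ or $C$ stands for all rows or all columns. The empty matrix counts as invertible, and a product through an empty index set is zero. Logarithms are to base 2. We denote by $\mathrm{Sym}_d$ the space of symmetric $d\times d$ matrices.

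**Definition 2.1.** A subspace $V\subseteq\mathbb F^d\times\mathbb F^d$ is *isotropic* if $a^Tc'=a'^Tc$ for all $(a,c),(a',c')\in V$. For $Y\in\mathrm{Sym}_d$, let

$$\kappa(V,Y)=\dim\{a:(a,Ya)\in V\}.$$

## 3 The Lower Bound

### 3.1 The Construction

For $P,X\in\mathrm{Sym}_d$, define the symmetric matrix

$$M(P,X)=\begin{bmatrix}P&PX\\ XP&XPX+X\end{bmatrix}.$$

Adding the identity to its upper right block changes $d$ entries and gives

$$\begin{bmatrix}P&PX+I\\ XP&XPX+X\end{bmatrix}=\begin{bmatrix}I\\X\end{bmatrix}\begin{bmatrix}P&PX+I\end{bmatrix}.$$

Thus item 1 of Theorem 1.2 holds for all $P,X$. For item 2 we use the following standard count, proved in Appendix A.

**Fact 3.1.** *Let $V$ be isotropic, let $j\ge0$, and let $\mathcal Y=\{Y\in\mathrm{Sym}_d:\kappa(V,Y)\ge j\}$. If $|\mathbb F|=q$, then $\mathcal Y$ has density at most $4q^{-j^2/2}$. If $\mathbb F$ is algebraically closed, then $\mathcal Y$ has codimension at least $j^2/2$.*

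**Lemma 3.2 (Main Lemma).** *Fix $S\in\mathrm{Sym}_{2d}$ and $k\ge 1$, and let*

$$\mathcal B_S=\{(P,X):\operatorname{rank}(M(P,X)+S)\le2d-k\}.$$

*If $|\mathbb F|=q$, then $\mathcal B_S$ has density at most $16(k+1)q^{-k^2/4}$ in $\mathrm{Sym}_d\times\mathrm{Sym}_d$. If $\mathbb F$ is algebraically closed, then it has codimension at least $k^2/4$.*

*Proof.* Let $S_1,S_2$ be the upper and lower halves of $S$. For $z=(u,b)\in\mathbb F^d\times\mathbb F^d$, put $a=u+Xb$. Then $z$ lies in the kernel $K$ of $M(P,X)+S$ exactly when

$$Pa+S_1z=0\qquad\text{and}\qquad X(Pa+b)+S_2z=0.\tag{1}$$

We bound separately the kernel and the image of the map $z\mapsto a$ on $K$.

*The kernel.* Define

$$V_0=\{(b,-u):\ z=(u,b)\text{ satisfies }S_1z=0,\ S_2z=u\}.$$

This subspace depends only on $S$. For two vectors $z,z'$ as in its definition, $z'^TSz=b'^Tu$. Since $S$ is symmetric, $b'^Tu=b^Tu'$, so $V_0$ is isotropic.

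If $z\in K$ has $a=0$, then $u=-Xb$, and (1) gives $(b,Xb)\in V_0$. Such a vector $z$ is determined by $b$. So the kernel has dimension at most $\kappa(V_0,X)$.

*The image.* Writing $c=-S_1z$, define

$$V_1=\{(a,c):\ z=(u,b)\text{ satisfies }S_2z=-X(c+b)\}.$$

This subspace depends on $S$ and $X$, but not on $P$. For two vectors $z,z'$ as in its definition,

$$z'^TSz=-u'^Tc-b'^TX(c+b)=-a'^Tc-b'^TXb .$$

Since $S$ and $X$ are symmetric, $a'^Tc=a^Tc'$, so $V_1$ is isotropic. By (1), every $z\in K$ has $(a,Pa)\in V_1$. So the image has dimension at most $\kappa(V_1,P)$.

Hence every $(P,X)\in\mathcal B_S$ satisfies $\kappa(V_0,X)\ge j$ and $\kappa(V_1,P)\ge k-j$ for some $0\le j\le k$. Apply Fact 3.1 first to $X$, and then to $P$ with $X$ fixed. The density bounds multiply, and by the fiber dimension theorem the codimension bounds add. Finally, $j^2/2+(k-j)^2/2\ge k^2/4$. ∎

### 3.2 Proof of the Main Theorem

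Suppose first that $|\mathbb F|=q$, and choose $P,X$ uniformly and independently. Fix $10\le k\le d$, and let $\lambda=\log(2d/k)\ge1$ and $s=\lfloor k^2/(100\lambda)\rfloor$.

There are at most $3d^2$ positions on or above the diagonal. So at most $\binom{3d^2}{s}q^s$ symmetric matrices have $s$ or fewer nonzero entries. Using $\binom Ns\le(eN/s)^s$, and the monotonicity of this bound for $s\le N$, we get

$$\log\binom{3d^2}{s}\le\frac{k^2}{100\lambda}\bigl(2\lambda+\log\lambda+\log(75e)\bigr)\le\frac{11k^2}{100}.$$

There are thus at most $q^{k^2/8}$ such matrices. By Lemma 3.2 and a union bound, item 2 fails for some $k$ with probability at most

$$\sum_{k\ge10}16(k+1)2^{-k^2/8}<1.$$

Now suppose that $\mathbb F$ is infinite, and work over its algebraic closure. Fix $k$ and a set of $s<k^2/4$ positions on or above the diagonal. Consider the variety of triples $(S,P,X)$ in which $S$ is symmetric, $S$ is supported on these positions and their reflections, and $(P,X)\in\mathcal B_S$. By Lemma 3.2, its dimension is at most

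$$s+d(d+1)-k^2/4<d(d+1).$$

Its projection to the coordinates $(P,X)$ therefore lies in the zero set of a nonzero polynomial. Multiply these polynomials over the finitely many choices of $k$ and of positions. Since $\mathbb F$ is infinite, the product is nonzero at some $(P,X)$ with entries in $\mathbb F$. This pair satisfies item 2. ∎

### 3.3 Arbitrary Noise Rates

*Proof of Corollary 1.3.* Let $k=\lfloor\gamma d\rfloor$. Take the matrix of Theorem 1.2 and set its diagonal to zero, obtaining $M_0$. Then $M_0$ is within $3d$ changes of rank at most $d$. Moreover, every symmetric matrix of rank at most $2d-k$ differs from $M_0$ in at least

$$h=\frac{k^2}{100\log(2d/k)}-2d$$

off-diagonal entries. For $d\ge d_0$ we have $h=\Omega_\gamma(d^2)$.

Let $t=\lfloor n\sqrt{\epsilon/(3d)}\rfloor$, so that $2dt\le n$. Replace each entry of $M_0$ by a constant $t\times t$ block, and pad with zeros to get an $n\times n$ matrix $M$. It is within $3dt^2\le\epsilon n^2$ changes of rank at most $d$.

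Let $M'$ be symmetric of rank at most $(2-\gamma)d$. Choose one index uniformly from each of the $2d$ groups, independently. The resulting principal submatrix of $M'$ is symmetric of rank at most $2d-k$, so it differs from $M_0$ in at least $h$ off-diagonal entries. Each off-diagonal position is uniform in its block. Taking expectations, $M'$ and $M$ differ in at least $ht^2=\Omega_\gamma(d\epsilon n^2)$ entries. ∎

## 4 A Matching Local Reconstructor

In this section we prove Theorem 1.4. Let $M\in\mathbb F^{n\times m}$ be $\epsilon$-close to a matrix $L$ of rank at most $d$.

A *point* consists of a row index, a column index and a label in $[0,1]$. In a random point these are uniform and independent, except that for symmetric input the two indices are equal. For points $x,y$, we write $M_{x,y}$ for the entry at the row index of $x$ and the column index of $y$. Two independent random points thus specify a uniform entry.

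Labels are used only in the analysis, to break ties and to tell repeated samples apart. We ignore the probability-zero event that two sampled labels coincide.

Let $X_1,X_2,X_3$ be independent samples, each of $h=\lceil1/\epsilon\rceil$ random points.

**Definition 4.1.** A *plain candidate* is a matrix

$$N=M_{\cdot,C}(M_{R,C})^{-1}M_{R,\cdot},$$

where $R\subseteq X_1$, $C\subseteq X_2$, $|R|=|C|\le d$, and $M_{R,C}$ is invertible.

Suppose that $M$ is symmetric. Given a plain candidate $N$ and a set $D\subseteq X_3$ of size at most $d$, let $G$ be $M_{D,D}$ with each diagonal entry $M_{r,r}$ replaced by $N_{r,r}$. If $G$ is invertible, then $M_{\cdot,D}G^{-1}M_{D,\cdot}$ is a *symmetric candidate*.

Plain candidates have the same form as the output of [DGK16]. In a symmetric candidate we replace the diagonal because an adversary can corrupt all of it at negligible cost.

### 4.1 Existence of a Good Candidate

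**Lemma 4.2.** *With probability at least $5/6$, some plain candidate is $73d\epsilon$-close to $M$, and if $M$ is symmetric then so is some symmetric candidate.*

The proof uses a selection process that knows $L$. The algorithm does not run this process.

Call a pair of points $x,y$ *noisy* if $M_{x,y}\ne L_{x,y}$ or $M_{y,x}\ne L_{y,x}$. Let $\sigma_x$ be the probability that $x$ forms a noisy pair with a random point, so that $\mathbb E\sigma_x\le2\epsilon$. Give every point the initial weight $s_x=\sigma_x+\epsilon$, and set $\theta=\epsilon/d$.

The process has three rounds. In rounds 1 and 3, let $v_x$ be the row $L_{x,\cdot}$. In round 2, let it be the column $L_{\cdot,x}$. Round $i$ starts with $Q_i=\emptyset$ and repeats the following steps as long as possible.

1. Among the eligible points $r\in X_i$ with $v_r\notin\operatorname{span}\{v_p:p\in Q_i\}$, select one of least current weight, breaking ties by label. Add it to $Q_i$.
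2. For every point $y\ne r$ that forms a noisy pair with $r$, sampled or not, set $s_y\leftarrow\max\{s_y,\theta/s_r\}$.

A point $x$ is *covered in round $i$* if, at the end of that round,

$$v_x\in\operatorname{span}\{v_r:r\in Q_i,\ s_r\le s_x\}.\tag{2}$$

All points are eligible in rounds 1 and 2. In round 3, the eligible points are those covered in both earlier rounds. Clearly $|Q_i|\le d$.

Call a point *good* if it is covered in all three rounds. Call a pair $(x,y)$, possibly with $x=y$, *heavy* if its final weights satisfy $s_xs_y\ge\theta$.

**Claim 4.3.** *The process has the following properties.*

(a) *If $x$ is covered in round $i$, then (2) also holds for the final weights.*

(b) *Every noisy pair of distinct points, at least one of which is selected, is heavy.*

(c) *A random pair is heavy with probability at most $36d\epsilon$.*

(d) *With probability at least $5/6$ over the samples, all but an $18d\epsilon$ fraction of the points are good.*

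From now on we use the final weights. For matrices whose rows and columns are indexed by points, write $A\equiv B$ if they agree on every pair that is not heavy. Call $A$ *descending* if $A_{x,y}\ne0$ implies $s_y\le s_x$. A product of descending matrices is descending. Also,

$$A\text{ descending and }B\equiv B'\quad\Longrightarrow\quad AB\equiv AB'\ \text{ and }\ BA^T\equiv B'A^T,\tag{3}$$

whenever the products are defined. Indeed, a nonzero term $A_{x,p}(B-B')_{p,y}$ forces $s_xs_y\ge s_ps_y\ge\theta$, and the second assertion follows by transposing.

The *value* of an invertible submatrix $H_{R,C}$ of a matrix $H$ is

$$\prod_{r\in R}\frac{\sqrt\theta}{s_r}\ \prod_{c\in C}\frac{\sqrt\theta}{s_c}.$$

The submatrix is *dominant* if it has maximum value among invertible submatrices of all sizes, including the empty one.

**Claim 4.4.** *Let $P,Q$ be finite sets of points, and let $H\in\mathbb F^{P\times Q}$.*

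(a) *Let $H_{R,C}$ be dominant. Suppose that $a\in\mathbb F^{\{x\}\times P}$ and $b\in\mathbb F^{\{y\}\times Q}$ are descending, that $M_{x,Q}\equiv aH$, and that $M_{P,y}\equiv Hb^T$. Then*
$$M_{x,C}(H_{R,C})^{-1}M_{R,y}\equiv aHb^T.$$

(b) *If $P=Q$ and $H$ is symmetric, then some dominant submatrix has $R=C$.*

We first derive the lemma from the two claims.

*Proof of Lemma 4.2.* Let $H=M_{Q_1,Q_2}$. By Claim 4.3(b), $H\equiv L_{Q_1,Q_2}$. Let $N$ be the plain candidate given by a dominant submatrix of $H$.

Take $x,y\notin Q_1\cup Q_2$ that are covered in rounds 1 and 2. By Claim 4.3(a), there are descending $a,b$ with $L_{x,\cdot}=aL_{Q_1,\cdot}$ and $L_{\cdot,y}=L_{\cdot,Q_2}b^T$. By Claim 4.3(b) and (3),

$$M_{x,Q_2}\equiv L_{x,Q_2}\equiv aH,\qquad M_{Q_1,y}\equiv L_{Q_1,y}\equiv Hb^T,\qquad L_{x,y}\equiv aHb^T.$$

Claim 4.4(a) now gives

$$N_{x,y}\equiv L_{x,y}.\tag{4}$$

Next suppose that $M$ is symmetric, and write $Q=Q_3$. Let $H'$ be $M_{Q,Q}$ with each diagonal entry replaced by $N_{r,r}$. Every $r\in Q$ was eligible in round 3, so (4) applies with $x=y=r$. Thus $H'$ is symmetric and $H'\equiv L_{Q,Q}$. By Claim 4.4(b), it has a dominant principal submatrix, which defines a symmetric candidate $N'$.

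Take good points $x,y\notin Q$. There are descending $a,b$ with $L_{x,\cdot}=aL_{Q,\cdot}$ and $L_{y,\cdot}=bL_{Q,\cdot}$. As before, $M_{x,Q}\equiv aH'$ and $M_{y,Q}\equiv bH'$. Transposing the second relation gives $M_{Q,y}\equiv H'b^T$, and hence

$$L_{x,y}=aL_{Q,y}\equiv aM_{Q,y}\equiv aH'b^T .$$

Claim 4.4(a) gives $N'_{x,y}\equiv L_{x,y}$.

So, up to a set of measure zero, $N$ and $N'$ agree with $L$ on every non-heavy pair of good points. In the event of Claim 4.3(d), the distance of each from $M$ is at most $\epsilon+36d\epsilon+2\cdot18d\epsilon\le73d\epsilon$. ∎

*Proof of Claim 4.3.* Weights never decrease, so step 2 gives (b).

The weight of a point $r$ does not change after it is selected. Indeed, if a later selected point $r'$ forms a noisy pair with $r$, then $s_{r'}\ge\theta/s_r$ already, so $\theta/s_{r'}\le s_r$. This gives (a).

Selecting $r$ raises the mean weight by at most $\sigma_r\theta/s_r\le\theta$. The final mean is therefore at most $3\epsilon+3d\theta=6\epsilon$. By Markov's inequality, a random pair is heavy with probability at most $(6\epsilon)^2/\theta=36d\epsilon$. This gives (c).

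For (d) we use the standard leave-one-out argument (see [GW01]). First, every eligible sample point $x$ is covered in its round. This is because each point selected while $v_x$ is outside the current span has weight at most $s_x$.

Now condition on the rounds before round $i$, draw a fresh random point $x$, and run round $i$ on $X_i\cup\{x\}$. At most $d$ of these $h+1$ exchangeable points are selected, so $x$ is selected with probability at most $d/(h+1)\le d\epsilon$. If $x$ is not selected, the run coincides with the run on $X_i$, and $x$ is covered provided it is eligible.

Hence, in the actual round $i$, a random point is eligible but uncovered with probability at most $d\epsilon$. The expected fraction of points that are not good is at most $3d\epsilon$, and Markov's inequality gives (d). ∎

*Proof of Claim 4.4.* (a) Put $G=H_{R,C}$, $U=H_{P,C}G^{-1}$ and $V=(G^{-1}H_{R,Q})^T$. Dominance has three consequences.

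- If $U_{p,r}\ne0$, then replacing row $r$ by row $p$ leaves $G$ invertible, so $s_r\le s_p$. Thus $U$ is descending, and likewise $V$.
- If $(H-UGV^T)_{p,q}\ne0$, then adding row $p$ and column $q$ leaves $G$ invertible, by the Schur complement formula. So $s_ps_q\ge\theta$. Thus $H\equiv UGV^T$.
- If $(G^{-1})_{c,r}\ne0$, then deleting row $r$ and column $c$ leaves $G$ invertible, so $s_rs_c\le\theta$.

Let $u=aU$ and $v=bV$, which are descending. By (3), $aHb^T\equiv uGv^T$. The hypotheses give $M_{x,C}=uG+e$ and $M_{R,y}=Gv^T+f$, where $e\equiv0$ and $f\equiv0$. Therefore

$$M_{x,C}G^{-1}M_{R,y}=uGv^T+ev^T+uf+eG^{-1}f.$$

The two middle terms are $\equiv0$ by (3). A nonzero summand $e_{x,c}(G^{-1})_{c,r}f_{r,y}$ of the last term forces

$$s_xs_y=\frac{(s_xs_c)(s_rs_y)}{s_rs_c}\ge\theta .$$

So the last term is also $\equiv0$.

(b) The invertible submatrices $H_{R,C}$ correspond to the column bases of $[\,I\mid H\,]$: take the columns $Q\setminus R$ of $I$ and the columns $C$ of $H$. Give column $p$ of $I$ the score $\log(s_p/\sqrt\theta)$, and column $p$ of $H$ the negative of this score. The total score of a basis is then the logarithm of its value, plus a constant.

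Perturb the numbers $s_p$ so that all $2|Q|$ scores are distinct, by so little that every new maximizer was already a maximizer. A matroid with distinct scores has a unique maximum basis. Since $H$ is symmetric, $(C,R)$ is a maximizer whenever $(R,C)$ is. Hence $R=C$. ∎

### 4.2 Proof of Theorem 1.4

Let $\delta=73d\epsilon$. We may assume that $4\delta<1$, since otherwise the zero matrix is a valid output. The number of candidates of either kind is at most $(eh/d)^{3d}\le K:=(6/(d\epsilon))^{3d}$.

**Algorithm 1 (Preprocessing).**

1. Draw $X_1,X_2,X_3$.
2. Independently draw a list $T$ of $t=\lceil3\ln(6K)/\delta\rceil$ uniform positions.
3. Enumerate the symmetric candidates if $M$ is symmetric, and the plain candidates otherwise.
4. Choose a candidate $M_{\cdot,C}AM_{R,\cdot}$ that has the fewest disagreements with $M$ on $T$. Store $R$, $C$ and $A$.

**Algorithm 2 (Query).** On input $(i,j)$, return $M_{i,C}AM_{R,j}$.

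The output has rank at most $d$, and it is symmetric when $M$ is.

Condition on the event of Lemma 4.2, and fix a candidate at distance at most $\delta$ from $M$. By the Chernoff bound, its error rate on $T$ exceeds $2\delta$ with probability at most $e^{-\delta t/3}$. A candidate at distance greater than $4\delta$ has error rate at most $2\delta$ with probability at most $e^{-\delta t/2}$. By a union bound, the chosen candidate is $4\delta$-close to $M$ except with probability $1/6$. The overall success probability is at least $2/3$.

The preprocessing reads the entries among the $3h$ sampled points, and at most $6h+1$ entries for each position of $T$. This is $O(h^2+th)=O(\epsilon^{-2}\log\frac2{d\epsilon})$ entries. Each candidate is formed and tested in $O(d^3+td^2)$ operations. The bounds on storage and on the query phase are immediate. ∎

## 5 Larger Rank in Characteristic Two

Theorem 1.5 rests on the following tradeoff between rank and sparsity.

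**Lemma 5.1.** *Let $\operatorname{char}\mathbb F=2$, and let $T$ be a square matrix whose index set is partitioned into blocks of size $\ell$. Suppose that $T_{x,y}+T_{y,x}=1$ whenever $x\ne y$ lie in the same block. If $T$ has rank $\rho$ and an $\alpha$ fraction of its entries are nonzero, then $\rho\alpha=\Omega(\log\ell/\log\log\ell)$ for large $\ell$.*

### 5.1 Proof of Theorem 1.5

Define, over $\mathbb F$,

$$L_{(a,b),(a',b')}=\mathbf 1[a<a']+\mathbf 1[b<b'].$$

Then $L$ has rank at most $2\ell=d$. It differs from $M$ only when $a=a'$ and $b<b'$, or when $b=b'$ and $a<a'$. So $\Delta(M,L)\le1/\ell=2/d$.

Given a symmetric $M'$ of rank $r$, let $T=M'-L$. Its rank is at most $r+d$, and its density is at most $\Delta(M,M')+2/d$. For distinct $x,y$ with the same first coordinate, $T_{x,y}+T_{y,x}=2M'_{x,y}-1=1$. Lemma 5.1 now gives the theorem. ∎

### 5.2 Proof of Lemma 5.1

Draw $t=16\rho$ independent uniform indices $x_1,\dots,x_t$, and let $J$ be a uniformly random subset of $[t]$. Say that $J$ *spans* $x$ if row $x$ of $T$ lies in the span of the rows $x_j$ with $j\in J$.

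In any list of rows, at most $\rho$ lie outside the span of the others. By exchangeability, a uniform $x$ is unspanned with probability at most

$$\mathbb E\frac{\rho}{|J|+1}\le\frac{2\rho}{t+1}\le\frac18 .$$

Let $A_y=\{j:T_{x_j,y}\ne0\}$. For uniform $y$, its expected size is $t\alpha$. Put $k=\lceil4t\alpha\rceil=\lceil64\rho\alpha\rceil$.

Given the sample, call $x$ *typical* if $|A_x|\le k$ and $\Pr_J[J\text{ spans }x]\ge1/2$. By Markov's inequality, each condition fails with probability at most $1/4$. So we may fix a sample for which at least half of the indices are typical. Some block then contains a set $H_0$ of at least $\ell/2$ typical indices.

Set $\lambda=100(k+1)^5$ and $\eta=1/(8(k+1)^2)$. Choose $B\subseteq[t]$ maximizing $\lambda^{|B|}\,|\{y\in H_0:B\subseteq A_y\}|$. Let $H=\{y\in H_0:B\subseteq A_y\}$, and write $E_y=A_y\setminus B$. Then $|B|\le k$ and $|H|\ge\ell/(2\lambda^k)$. By maximality,

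$$\Pr_{y\in H}[D\subseteq E_y]\le\lambda^{-|D|}\qquad\text{for every }D\subseteq[t].\tag{5}$$

**Claim 5.2.** *For every $x\in H$, some linear combination of the rows $x_j$, $j\in B$, agrees with row $x$ on all but an $\eta$ fraction of the columns in $H$.*

Assume the claim for now. These combinations form an $H\times H$ matrix $T'$ of rank at most $k$ that is $\eta$-close to $T_{H,H}$.

Let $g=2k+2$, and suppose that $|H|\ge g^2$. Draw $g$ independent uniform elements of $H$. Two of them coincide with probability less than $1/2$. The probability that $T$ and $T'$ disagree on some ordered pair of different draws is at most $g^2\eta=1/2$. So there are $g$ distinct indices on which $T$ and $T'$ agree off the diagonal.

On these indices, $T'+T'^T$ has ones off the diagonal. It has zeros on the diagonal, because the characteristic is 2. Its rank is therefore at least $g-1=2k+1$, contradicting $\operatorname{rank}T'\le k$.

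Hence $\ell\le2\lambda^kg^2=2^{O(k\log(k+1))}$, which gives $k=\Omega(\log\ell/\log\log\ell)$. Since $k\le64\rho\alpha+1$, the lemma follows. ∎

*Proof of Claim 5.2.* Suppose that the claim fails for $x$. For $y\in H$, define

$$z_y=\bigl((T_{x_j,y})_{j\in B},\ T_{x,y}\bigr)\in\mathbb F^{|B|+1},$$

and let $e$ be the last unit vector. If a subspace $V$ does not contain $e$, then some linear functional vanishes on $V$ and equals 1 on $e$. Its value at $z_y$ is $T_{x,y}$ minus a fixed combination of the entries $T_{x_j,y}$, $j\in B$. So the set $H_V=\{y\in H:z_y\notin V\}$ has size greater than $\eta|H|$.

Define $p$ by $(1-p)^{k+1}=1/2$, so that $p\ge1/(2k+2)$. Let $W$ contain each element of $[t]$ independently with probability $p$. For fixed $V\not\ni e$, consider

$$Z=\mathop{\mathbb E}_{y\in H_V}\bigl[p^{-|E_y|}\,\mathbf 1[E_y\subseteq W]\bigr].$$

Then $\mathbb EZ=1$. By (5),

$$\begin{aligned}\mathbb EZ^2&=\mathop{\mathbb E}_{y,y'\in H_V}p^{-|E_y\cap E_{y'}|}
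\le\mathop{\mathbb E}_{y\in H_V}\sum_{D\subseteq E_y}p^{-|D|}\Pr_{y'\in H_V}[D\subseteq E_{y'}]\\
&\le1+\frac1\eta\Bigl(\bigl(1+\tfrac1{p\lambda}\bigr)^k-1\Bigr)\le1+\frac{2k}{\eta p\lambda}\le1+\frac1{3(k+1)}.\end{aligned}$$

By Chebyshev's inequality, some $y\in H_V$ has $E_y\subseteq W$, except with probability $1/(3(k+1))$.

Take independent copies $W_1,\dots,W_{k+1}$ of $W$. The complement $J$ of their union is a uniformly random subset of $[t]$. Start with $V=0$. At step $i$, if $e\notin V$, look for $y\in H_V$ with $E_y\subseteq W_i$, and enlarge $V$ by $z_y$. With probability at least $2/3$ no step fails. In that case $e\in V$ at the end, because the ambient dimension is at most $k+1$.

Some combination of the chosen columns of $T$ therefore equals 1 at row $x$ and vanishes at the rows $x_j$ with $j\in B$. Each chosen column also vanishes at the rows $x_j$ with $j\in J\setminus B$. So $J$ does not span $x$. This happens with probability at least $2/3$, contradicting the typicality of $x$. ∎

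## A Proof of Fact 3.1

Let $D$ be the projection of $V$ to its first coordinate, and let $e=\dim D$. For $(a,c),(a',c')\in V$, set $g(a,a')=a^Tc'=a'^Tc$. The first expression does not involve $c$ and the second does not involve $c'$. So $g$ is a well-defined symmetric bilinear form on $D$.

If $\kappa(V,Y)\ge j$, then there is a $j$-dimensional subspace $W\subseteq D$ such that

$$a^TYw=g(a,w)\qquad\text{for all }a\in D,\ w\in W.$$

For fixed $W$, extend a basis of $W$ to a basis of $D$, and then to a basis of $\mathbb F^d$. In this basis, the condition prescribes $j(e-j)+j(j+1)/2$ of the independent entries of the symmetric form $Y$.

Over $\mathbb F_q$, the number of choices for $W$ is at most $q^{j(e-j)}\prod_{i\ge1}(1-q^{-i})^{-1}\le4q^{j(e-j)}$. Over an algebraically closed field, the choices form a Grassmannian of dimension $j(e-j)$. Both bounds follow. ∎
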